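# Limit laws for the number of equilibria in random multi-player social dilemmas with mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of equilibria of the replicator-mutator equation in $d$-player Prisoner's Dilemma, Snow-Drift, Stag Hunt and Harmony games whose payoffs increase with the number of cooperators. The $2d$ payoffs are drawn from a positive $C^1$ density on a compact interval of positive numbers and are conditioned on the inequalities that define the game. For all four games and every scale of the mutation probability $q=q_d\in(0,1/2]$, we find the limit distribution of the suitably normalised number of equilibria as $d\to\infty$. In probability, this number is of order
$$1+\min\{(qd^2)^{1/6},\ (qd^{1/4})^{-1}\}.$$
Mutation therefore first creates an unbounded number of stable equilibria and then destroys all but one. The proof rests on an exact construction of the random payoffs from a Brownian excursion.

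## 1 Introduction

### 1.1 The replicator-mutator equation

The replicator-mutator equation models a large population in which strategies reproduce according to their payoffs but are copied with errors. It is a standard tool in population genetics [8], language evolution [11] and the study of cooperation.

We consider cooperators and defectors who meet in random groups of size $d$, and write $n=d-1$. A cooperator with $k$ cooperating co-players earns $a_k$, and a defector earns $b_k$. If $x$ is the frequency of cooperators, the two fitnesses are
$$f_1(x)=\sum_{k=0}^n a_kB_k(x),\qquad f_2(x)=\sum_{k=0}^n b_kB_k(x),\qquad B_k(x)=\binom nk x^k(1-x)^{n-k}.$$
With mutation probability $q\in(0,1/2]$, the equation is (see [5])
$$\dot x=g(x):=x(1-x-q)f_1(x)-(1-x)(x-q)f_2(x).\tag{1}$$
We denote by $N$ the number of equilibria, that is, of zeros of $g$ in $[0,1]$.

### 1.2 The replicator-mutator equation for multi-player social dilemmas

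**Multi-player social dilemma games.** We assume that every player benefits from the cooperation of others, and that full cooperation is better than full defection:
$$a_0<\dots<a_n,\qquad b_0<\dots<b_n,\qquad a_n>b_0 .$$
In the spirit of [12, 13], we classify these games by the signs of $a_k-b_k$:

1. Prisoner's Dilemma (PD): $a_k<b_k$ for all $k$.
2. Snow-Drift (SD): for some $1\le j\le n$, $a_k>b_k$ if $k<j$ and $a_k<b_k$ if $k\ge j$.
3. Stag Hunt (SH): for some $1\le j\le n$, $a_k<b_k$ if $k<j$ and $a_k>b_k$ if $k\ge j$.
4. Harmony (H): $a_k>b_k$ for all $k$.

For $d=2$ these are the four orderings studied by Duong and Han [6].

**Random social dilemmas.** As in [6], the class of the game is known but its payoffs are not. Fix a quantile function
$$\psi\in C^2([0,1]),\qquad \psi>0,\qquad \psi'>0,\tag{2}$$
and put $\rho=\psi/|\psi'|$. We draw $2d$ independent payoffs with quantile function $\psi$ and condition them on the class. For example, $\psi(u)=c+u$ with $c>0$ gives the uniform distribution on all games of the class with payoffs in $[c,c+1]$. Unlike [6], we keep payoffs positive, since they act as reproduction rates in (1).

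The pairwise case is settled by the following result.

**Theorem 1.1** ([5, 6]). *Let $d=2$, $a_1=1$, $b_0=0$ and $0<q<1/2$. Let $b_1$ and $a_0$ be independent and uniform on the unit subintervals of $[0,2]$ and $[-1,1]$ prescribed by the class. Then $N=2$ almost surely in SD and H games. In PD and SH games, the probabilities of $N=1,2,3$ are explicit piecewise algebraic functions of $q$.*

Gaussian perturbations of pairwise dilemmas are treated in [4]. For many players and independent Gaussian payoffs, [5] gives a formula for the expected number of internal equilibria. Without mutation this expectation is asymptotic to $\sqrt{d/2}$ [3]. Such games carry no dilemma structure. At the other extreme, a parametric family of public goods games with incentives has at most four equilibria [2].

The analysis of random multi-player social dilemmas is posed as an open problem in [4, 6, 7]. The difficulty is that $g$ has degree $d+1$ and the ordering makes its coefficients strongly dependent. We solve the problem for the above model in the limit of large groups.

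### 1.3 Main results

For a process $f$, let $\ell^f$ be its local time at zero, normalised by
$$\ell^f(I)=\lim_{\eta\downarrow0}(2\eta)^{-1}\,|\{t\in I:|f(t)|<\eta\}| .$$
Let $R$ be a three-dimensional Bessel process started at $0$, and let $\mathbf e$ be a standard Brownian excursion. Set $\iota=0$ for PD games and $\iota=1$ for H games. For SD and SH games, let $\iota$ be uniform on $\{0,1\}$ and independent of $R$ and $\mathbf e$. Define
$$c_\iota(x)=\frac{(1-2x)\,\rho(|x-\iota|)}{\sqrt2\,x(1-x)} .$$

Let $(X(t))_{t\in\mathbb R}$ be Brownian motion with unit drift that comes from $-\infty$ and first hits $0$ at time $0$. Its past is a concatenation of independent first-passage paths from $-i$ to $-i+1$, $i\ge1$. With $\varphi$ the standard normal density, let $Z_\lambda$ be the number of real zeros of
$$G_\lambda(z)=\lambda^{-2}\int_{\mathbb R}X(\lambda^2s)\,\varphi(s-z)\,ds,\qquad 0<\lambda<\infty .$$
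We also set $G_\infty(z)=z$, so that $Z_\infty=1$. Convergence in distribution is written $\Rightarrow$.

**Theorem 1.2.** *Fix one of the four classes and a function $\psi$ satisfying (2). Almost surely $N$ is odd and exactly $(N+1)/2$ equilibria are stable. Let $d\to\infty$ with $q=q_d\in(0,1/2]$.*

*(i) If $qd^2\to\kappa\in[0,\infty)$, then $N$ converges in distribution to a finite random variable. For $\kappa>0$ the limit is given by (16). For $\kappa=0$ it equals $1$ in PD, SD and H games, and $3$ in SH games.*

*(ii) If $qd^2\to\infty$ and $q\sqrt d\to0$, then*
$$\frac{N}{(qd^2)^{1/6}}\ \Rightarrow\ \pi^{-3/4}\Big(\frac{\rho(\iota)}{\sqrt2}\Big)^{1/6}\int_0^\infty s^{-1/4}\,\ell^{R(s)-1/s}(ds).$$

*(iii) If $q\sqrt d\to\kappa\in(0,\infty)$, then*
$$\frac{N}{d^{1/4}}\ \Rightarrow\ \pi^{-3/4}\int_0^{1/2}\big(x(1-x)\big)^{-1/4}\,\ell^{\mathbf e-\kappa c_\iota}(dx).$$

*(iv) If $q\sqrt d\to\infty$ and $qd^{1/4}\to0$, then $4\pi^{3/4}\rho(\tfrac12)\,qd^{1/4}N$ converges in distribution to an exponential random variable with mean one.*

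*(v) If $4\rho(\tfrac12)\,qd^{1/4}\to\lambda\in(0,\infty]$, then $N\Rightarrow Z_\lambda$. For $\lambda<\infty$,*
$$\mathbb EZ_\lambda=\mathbb E\,|1+\zeta/\lambda|>1,$$
*where $\zeta$ is a centred normal variable with variance $1/(2\sqrt\pi)$.*

*The limits in (ii) and (iii) are almost surely positive and finite.*

Every sequence $q_d$ has a subsequence covered by one of these cases. Hence the ratio of $N$ to $1+\min\{(qd^2)^{1/6},(qd^{1/4})^{-1}\}$ is always tight, and so is its reciprocal.

**Box 1: Number of equilibria in a large random social dilemma (PD, SD, SH or H)**

| Mutation probability | Order of $N$ | Limit law |
|---|---|---|
| $q\ll d^{-2}$ | $1$ | $N=1$, or $N=3$ in SH games |
| $q\asymp d^{-2}$ | $1$ | zeros of random power series |
| $d^{-2}\ll q\ll d^{-1/2}$ | $(qd^2)^{1/6}$ | weighted Bessel local time |
| $q\asymp d^{-1/2}$ | $d^{1/4}$ | weighted excursion local time |
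| $d^{-1/2}\ll q\ll d^{-1/4}$ | $(qd^{1/4})^{-1}$ | exponential |
| $q\asymp d^{-1/4}$ | $1$ | $Z_\lambda$ |
| $q\gg d^{-1/4}$ | $1$ | $N=1$ |

Without mutation, PD and H games have no internal equilibrium, and SD and SH games have exactly one, by Descartes' rule of signs. The growth in Box 1 is therefore entirely due to mutation. It occurs even in SD and H games, whose pairwise count in Theorem 1.1 does not depend on $q$.

Sections 2.1–2.5 develop the tools, and Sections 2.6–2.8 prove the five limit laws. Section 3 contains further discussion.

## 2 Distribution of the number of equilibria

We write "w.h.p." for "with probability tending to one". Constants $C$ may change from line to line.

### 2.1 Equilibria in social dilemmas

Put $\mu=(f_1+f_2)/2$, $\Delta=f_2-f_1$ and $D(x)=x(1-x)-q/2$. Then
$$g(x)=q(1-2x)\mu(x)-D(x)\Delta(x).\tag{3}$$

**Lemma 2.1.** *We have $g(0)>0>g(1)$, and all equilibria lie in $[q,1-q]$. Almost surely they are simple zeros of $g$. Hence $N$ is odd and $(N+1)/2$ equilibria are stable.*

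*Proof.* If $q=1/2$, then $g=(\frac12-x)(xf_1+(1-x)f_2)$ and the claims are clear. Let $q<1/2$. By (1), $g>0$ on $[0,q]$ and $g<0$ on $[1-q,1]$. In between, $g(x)=0$ can be solved as $a_0=r(x)$, where the rational function $r$ depends only on the other payoffs. A multiple zero requires $a_0$ to be one of the finitely many critical values of $r$, which has probability zero. Simple zeros alternate in stability. ∎

We now reduce the four classes to one form. Sort the $2d$ payoffs and record whether each is an $a$ or a $b$. Given that both sequences increase, the resulting word is uniform. It is independent of the sorted values, which are the order statistics of $2d$ independent payoffs. The class depends only on the word.

The inequalities $a_k<b_k$ for all $k$ select the Dyck words, which are counted by the Catalan number $\mathsf C_d$. Only one of them violates $a_n>b_0$, so we may ignore this condition. In the other three classes it holds automatically.

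An SD or SH word with index $j$ consists of two Dyck words of opposite orientations, so there are $\mathsf C_j\mathsf C_{d-j}$ such words. Their total number is $\mathsf C_{d+1}-2\mathsf C_d\sim2\mathsf C_d$. For fixed $i\geq 1$,
$$\mathbb P(j=i)=\mathbb P(j=d-i)\to\tfrac12\mathsf C_i4^{-i},\qquad\text{and}\qquad\sum_{i\ge1}\mathsf C_i4^{-i}=1 .$$
We may therefore condition on a fixed value of $j$ or of $d-j$. Put $\iota=0$ if $a_k<b_k$ for all but boundedly many $k$, and $\iota=1$ otherwise. In SD and SH games each case has limiting probability $1/2$.

If $\iota=0$, write $a_k=\psi(U_k)$ and $b_k=\psi(V_k)$. If $\iota=1$, first replace $\psi(u)$ by $\psi(1-u)$ and $g(x)$ by $-g(1-x)$, and then write $a_{n-k}=\psi(U_k)$ and $b_{n-k}=\psi(V_k)$. In both cases we arrive at the following setting.

**Standard form.** There are fixed integers $j_0,j_1\ge0$. The pair $(U,V)$ is uniform among increasing sequences in $[0,1]$ with $U_k<V_k$ exactly when $j_0\le k\le n-j_1$. The function $\psi$ is positive and $C^2$, its derivative never vanishes, and (3) holds with
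$$\mu=\sum_k\frac{\psi(U_k)+\psi(V_k)}2B_k,\qquad \Delta=\sum_k\Big(\int_{U_k}^{V_k}|\psi'|\Big)B_k .$$

In PD and H games $j_0=j_1=0$. In SD games only $j_0$ is positive, and in SH games only $j_1$ is positive. We call the indices outside $[j_0,n-j_1]$ the *short block*. The reflection replaces $\rho(x)$ by $\rho(1-x)$, so it suffices to prove the formulas of Theorem 1.2 in standard form with $\iota=0$.

### 2.2 Payoffs from a Brownian excursion via change of variable

We use the law of the tree spanned by uniform times in a Brownian excursion, written in terms of the heights of its vertices.

**Lemma 2.2** (Aldous [1], Le Gall [10]). *Let $\tau_0<\dots<\tau_m$ be an ordered uniform sample from $[0,1]$, independent of $\mathbf e$. Put $y_k=\mathbf e(\tau_k)$ and $z_k=\min_{[\tau_k,\tau_{k+1}]}\mathbf e$. Then $(y_0,\dots,y_m,z_0,\dots,z_{m-1})$ has density*
$$(m+1)!\,2^{m+2}Le^{-2L^2},\qquad L=\sum y_k-\sum z_k,$$
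*on the cone $\{0<z_k<\min(y_k,y_{k+1})\text{ for all }k<m\}$.*

**Proposition 2.3.** *The game can be constructed together with an excursion $Y(t)=\sqrt n\,\mathbf e(t/n)$ and an ordered uniform sample $T_{j_0}<\dots<T_{n-j_1+1}$ from $[0,n]$, independent of $Y$, so that*
$$n(V_k-U_k)=\sqrt2\,\omega\min_{[T_k,T_{k+1}]}Y\qquad(j_0\le k\le n-j_1),\tag{4}$$
*where $\omega=1+O_{\mathbb P}(n^{-1/2})$. In the short block, $n|V_k-U_k|=O_{\mathbb P}(1)$.*

*Proof.* Apply Lemma 2.2 with $m=d-j_0-j_1$. Put $z_{-1}=z_m=0$ and
$$A_k=\sum_{i\le k}(y_i-z_i),\qquad A'_k=\sum_{i\le k}(y_i-z_{i-1}).$$
Then $A_m=A'_m=L$ and $A'_k-A_k=z_k$. This linear change of variable maps the cone bijectively onto
$$\{0<A_0<\dots<A_{m-1}<L,\quad 0<A'_0<\dots<A'_{m-1}<L,\quad A_k<A'_k\text{ for }k<m\}.$$
The density depends only on $L$. Hence $(A_k/L,A'_k/L)_{k<m}$ is uniform on the section $L=1$. Moreover, $L$ has density proportional to $L^{2m+1}e^{-2L^2}$, so $2L^2$ is a Gamma variable with shape $m+1$.

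The values in the short block are the $2j_0$ smallest or the $2j_1$ largest of $2d$ uniform variables. Given these, the other values are uniform on the same section, rescaled to an interval of length $\beta=1-O_{\mathbb P}(1/n)$. This gives (4) with $T_k=n\tau_{k-j_0}$ and $\omega=\beta\sqrt{n/2}/L$. ∎

We recall two standard descriptions of $Y$ [15, Chapters XI–XII]. First, it is the norm of a three-dimensional Brownian bridge, so we may write
$$Y(t)=(1-t/n)\,R\big(t/(1-t/n)\big).\tag{5}$$
Second, let $\mathbb Q$ be the $\sigma$-finite law of a two-sided Brownian motion $w$ for which $w(0)$ has Lebesgue measure as its distribution. It is invariant under shifts of time and space. On an interval $[s,t]\subset(0,n)$, the law of $Y$ has $\mathbb Q$-density
$$2\sqrt{2\pi n^3}\;p_s(w(s))\,p_{n-t}(w(t))\,\mathbf 1\{w>0\text{ on }[s,t]\},\qquad p_s(y)=\frac{y\,e^{-y^2/2s}}{\sqrt{2\pi s^3}} .\tag{6}$$

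### 2.3 Location of the equilibria

**Lemma 2.4.** *For each deterministic $K\in[1,n]$ there is a random variable $M$, tight as $d\to\infty$ uniformly in $K$, with the following properties. For all $k$, $n|V_k-U_k|\le M\sqrt K(1+k/K)$. For $x\in[0,\frac12]$ and $y\in\{x,1-x\}$,*
$$n|\Delta(y)|\le M\sqrt K\,(1+nx/K),\qquad\text{and}\qquad n\Delta(y)\ge\sqrt K/M-M\ \text{ if }nx\ge K.\tag{7}$$

*Proof.* We enlarge $M$ as needed. Write the $T_k$ as normalised sums of independent exponential variables. The strong law gives $(k+1)/M\le T_k\le M(k+1)$ for all $k$, and $T_{\lfloor3n/4\rfloor+1}\le4n/5$ w.h.p.

By (5) and Brownian scaling, $Y(t)\le M\sqrt K(1+t/K)$. Together with (4), this bounds $n|V_k-U_k|$. The upper bound in (7) for $y=x$ follows because $\sum_k kB_k(x)=nx$.

The short block contributes at least $-M$ to $n\Delta$, and all other coefficients are positive. For the lower bound we may therefore assume $K\ge16+2j_0$. By (5), scaling and the transience of $R$, we have $n(V_k-U_k)\ge\sqrt K/M$ for $K/2\le k\le3n/4$. If $K\le nx\le n/2$, these indices carry at least $3/4$ of the weights $B_k(x)$, by Chebyshev's inequality.

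For $y=1-x$, apply the same argument to $(1-V_{n-k},1-U_{n-k})$, which is in standard form with $j_0$ and $j_1$ exchanged. ∎

**Lemma 2.5.** *With probability tending to one as $d\to\infty$ and then $\varepsilon\to0$, every equilibrium $x$ satisfies:*

- *in case (i), $\min(x,1-x)\le1/(\varepsilon n)$;*
- *in case (ii), $\varepsilon K\le nx\le K/\varepsilon$, where $K=(qn^2\rho(0)/\sqrt2)^{2/3}$;*
- *in case (iii), $\varepsilon\le x\le1/2$;*
- *in cases (iv) and (v), $|x-\frac12|\le1/(\varepsilon q\sqrt n)$.*

*Proof.* At an equilibrium,
$$qn^2(1-2x)\mu=n^2D\Delta,$$
and $\mu$ lies between two positive constants. The last claim follows from $|D|\le1/4$ and (7) with $K=n$.

In the other cases $q\le1/4$ eventually, so $x(1-x)/3\le D\le x(1-x)$ on $[q,1-q]$. Take $1/\varepsilon$ as the scale in (7). For small $\varepsilon$ it gives $n^2D\Delta\ge1/(6\varepsilon)$ whenever $\min(x,1-x)\ge1/(\varepsilon n)$. This proves the first claim.

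In cases (ii) and (iii), the same bound excludes $[\frac12,1-1/(\varepsilon n)]$ by comparing signs. Closer to $1$ we have $n^2D|\Delta|=O_{\mathbb P}(1)$, whereas $qn^2\to\infty$. So $x<1/2$.

Take $K=n$ in case (iii), so that $qn^2\asymp K^{3/2}$ in both cases. By (7), $n^2D|\Delta|\le2M\varepsilon K^{3/2}$ if $nx\le\varepsilon K$, and $n^2D\Delta\ge K(\sqrt K/M-M)/(6\varepsilon)$ if $K/\varepsilon\le nx\le n/2$. Both ranges are therefore excluded for small $\varepsilon$. ∎

### 2.4 Local form of the equilibrium equation

Fix a small $\varepsilon>0$, and let $K=K_d\le n$ tend to infinity. Call $x$ *admissible* if $\varepsilon K\le nx\le\min(K/\varepsilon,3n/5)$. For such $x$ put
$$v=v(x)=\sqrt{nx(1-x)}\asymp\sqrt K,\qquad t=t(x)=T_{\lfloor nx\rfloor}.$$
Let $t_-=\varepsilon K/4$ and $t_+=\min(4K/\varepsilon,4n/5)$. Let $W$ equal $Y$ on $[t_-,t_+]$, and continue it on both sides by independent Brownian motions.

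We write $\tilde O(A)$ for a quantity that is w.h.p. at most $A(\log K)^C$ in modulus, uniformly in all variables concerned. The variable $z$ is complex and ranges over an arbitrary fixed disc.

**Lemma 2.6.** *For admissible $x$ and $\xi=x+vz/n$,*
$$n\Delta(\xi)=\sqrt2\,|\psi'(x)|\int W(t+vs)\varphi(s-z)\,ds+\tilde O(K^{1/8}),\qquad\mu(\xi)=\psi(x)+\tilde O(K^{-1/2}).\tag{8}$$

*Proof.* Gaussian tail bounds, Bernstein's inequality for exponential variables and a union bound give
$$Y(u)-Y(u')=\tilde O(1+|u-u'|^{1/2}),\qquad T_k-T_l=k-l+\tilde O(|k-l|^{1/2})\tag{9}$$
for $0\le u,u'\le t_+$ and $j_0\le k,l\le t_+$. In particular, $Y=\tilde O(\sqrt K)$ and $T_k=k+\tilde O(\sqrt K)$ in this range.

*The weights.* Put $s_k=(k-nx)/v$. Expanding logarithms gives, uniformly in all $k$,
$$\frac{B_k(\xi)}{B_k(x)}=\Big(1+\frac{(1-x)z}v\Big)^k\Big(1-\frac{xz}v\Big)^{n-k}=\exp\Big(zs_k-\frac{z^2}2+O\Big(\frac{1+|s_k|}v\Big)\Big).$$
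Also $\sum_kB_k(x)e^{\theta s_k}\le e^{\theta^2}$ for real $|\theta|\le v$. It follows that $\sum_k|B_k(\xi)|=O(1)$ and
$$\sum_{|s_k|>\log K}(1+|s_k|)\,|B_k(\xi)|=O(K^{-3}).$$
By Lemma 2.4, $n|V_k-U_k|=\tilde O(K)(1+|s_k|)$. So the indices with $|s_k|>\log K$ are negligible in both sums. The range $|s|>\log K$ is negligible in the integral, since $W(t+vs)=\tilde O(K)(1+|s|)$. For the remaining indices, Stirling's formula gives
$$B_k(\xi)=\big(1+\tilde O(K^{-1/2})\big)\int_{s_k}^{s_k+1/v}\varphi(s-z)\,ds .$$

*The coefficients.* Let $|s_k|\le\log K$ and $s\in[s_k,s_k+1/v]$. By (9), the interval $[T_k,T_{k+1}]$ lies within $\tilde O(K^{1/4})$ of $t+vs$. Then (4) and (9) give
$$n(V_k-U_k)=\sqrt2\,W(t+vs)+\tilde O(K^{1/8})=\tilde O(\sqrt K).$$
The $(2k+1)$-th smallest of all $2d$ values lies between $U_k$ and $V_k$. Being a uniform order statistic, it equals $k/n+\tilde O(\sqrt K/n)$. Hence $U_k$ and $V_k$ both equal $x+\tilde O(\sqrt K/n)$. Since $\psi\in C^2$ and $K\le n$, summing over $k$ proves (8). ∎

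For a path $w$, let $G[w](z)=\int w(s)\varphi(s-z)\,ds$. Define
$$h(x)=\frac{qn(1-2x)\rho(x)}{\sqrt2\,D(x)},\qquad\lambda_x=\frac{\sqrt{2v}\,q\rho(x)}{D(x)},$$
$$w_x(s)=\frac{W(t+vs)-h(x)}{\sqrt v},\qquad F_x(z)=-\frac{n\,g(x+vz/n)}{\sqrt{2v}\,|\psi'(x)|\,D(x)} .$$
If $q\le x(1-x)$, then $D(\xi)/D(x)=1+O(K^{-1/2})$. Substituting (8) into (3) then gives
$$F_x(z)=G[w_x](z)+\lambda_xz+\tilde O\big(K^{-1/8}+K^{-3/4}|h(x)|+K^{-1/2}\lambda_x\big).\tag{10}$$

We cut an admissible interval $I=[x',x'']$ into windows. Put $x_0=x'$ and $x_{i+1}=x_i+v(x_i)/n$, stopping at the first $x_J>x''$. Write $v_i,t_i,w_i,F_i$ for the objects attached to $x_i$. Let $\nu(F)$ be the number of zeros of $F$ in $[0,1)$. The number of equilibria in $[x_0,x_J)$ is then
$$N(I)=\sum_{i<J}\nu(F_i).$$
By (9),
$$t_i=nx_i+\tilde O(\sqrt K),\qquad t_{i+1}-t_i=v_i\big(1+\tilde O(K^{-1/4})\big).\tag{11}$$

Let $\tilde h$ be the piecewise linear function with $\tilde h(t_i)=h(x_i)$. The estimates (11) involve only the $T_k$, which are independent of $W$. In statements about $W$ we may therefore condition on the $T_k$ and treat the $t_i$ and $\tilde h$ as deterministic.

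### 2.5 Counting equilibria by local time

Wschebor [16] showed that the crossings of a smoothed Brownian path approximate its local time; see also [14]. We need a version that allows a varying bandwidth, a moving level and the error in (10). We start with an averaging lemma, in the spirit of Jacod's results on functionals that converge to local time [9]. Put $\Lambda=JK^{-1/4}$.

**Lemma 2.7.** *Fix the $t_i$ as in (11). Let $\mathbb P'$ be a measure on paths $W$, of mass at most one, with $\mathbb P'\le CK^{-1/2}\mathbb Q$. Let $\Phi\in L^1(\mathbb Q)$.*

*(a) For every $i$, $\mathbb E'|\Phi(w_i)|\le CK^{-1/4}\,\mathbb Q|\Phi|$.*

*(b) If $\mathbb Q\Phi=0$ and $\Lambda\to\infty$, then $\mathbb E'\big|\sum_{i<J}\Phi(w_i)\big|=o(\Lambda)$, uniformly in the $t_i$.*

*Proof.* The image of $\mathbb Q$ under $W\mapsto w_i$ is $\sqrt{v_i}\,\mathbb Q$. This gives (a).

By (a) and approximation in $L^1(\mathbb Q)$, we may assume in (b) that $\Phi$ is also square integrable and depends only on $w|_{[-r,r]}$. Let $f(y)$ be its conditional mean given $w(-r)=y$, so that $\int f=0$. With $P_u$ the heat semigroup, put $\Phi_u(w)=(P_uf)(w(-r-u))$. Then
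$$\mathbb Q|\Phi_u|=\|P_uf\|_{L^1(\mathbb R)}\to0\qquad(u\to\infty).$$
The difference $\Phi-\Phi_u$ depends only on $w|_{[-r-u,r]}$, and it has conditional mean zero given the path up to time $-r-u$. Therefore $(\Phi-\Phi_u)(w_i)$ and $(\Phi-\Phi_u)(w_{i'})$ are orthogonal in $L^2(\mathbb Q)$ once $|i-i'|$ exceeds a constant depending on $r$ and $u$. The square of their sum over $i$ has $\mathbb Q$-integral at most $C_{\Phi,u}JK^{1/4}$. By the Cauchy–Schwarz inequality and (a),
$$\mathbb E'\Big|\sum_i\Phi(w_i)\Big|\le C_{\Phi,u}\sqrt\Lambda+C\Lambda\,\mathbb Q|\Phi_u| .$$
Divide by $\Lambda$, let $d\to\infty$, and then let $u\to\infty$. ∎

We also use the following continuity property.

**(LT)** *Let $\theta_d,\theta$ be deterministic Lipschitz functions on a compact interval, with $\theta_d\to\theta$ uniformly and $\theta_d'\to\theta'$ in $L^1$. Let $w$ be a Brownian motion. Then the measures $\ell^{w-\theta_d}$ converge weakly in probability to the atomless measure $\ell^{w-\theta}$.*

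Indeed, each of the other terms in Tanaka's formula for $|w-\theta_d|$ converges in probability. The property passes to every law that is absolutely continuous with respect to $\mathbb Q$.

**Proposition 2.8.** *Suppose that $\Lambda\to\infty$ and that, uniformly on $[x_0,x_J]$,*
$$q\le x(1-x),\qquad h=O(\sqrt K),\qquad\lambda_x\to0,\qquad K^{1/4}h'/n\to0 .\tag{12}$$
*Then*
$$N(I)=\pi^{-3/4}\sum_{i<J}v_i^{-1/2}\,\ell^{Y-\tilde h}([t_i,t_{i+1}])+o_{\mathbb P}(\Lambda).\tag{13}$$

*Proof.* By (6), the $\mathbb Q$-density of $W$ is at most $CW(t_+)/K$. The event $\{W(t_+)\le A\sqrt K\}$ has probability close to one for large $A$. We restrict to this event, so that Lemma 2.7 applies.

Write $|F|_r=\max_{|z|\le r}|F(z)|$ and put $\eta=K^{-1/10}$. By (10) and (12), w.h.p.
$$|F_i-G[w_i]-\lambda_{x_i}z|_7\le\eta\qquad\text{for all }i<J .\tag{14}$$
Set $\eta'=\eta+\max_i\lambda_{x_i}$, which tends to $0$.

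*Step 1: replacing $F_i$ by $G[w_i]$.* For a path $w$ and $G=G[w]$, define
$$\chi(w)=\min\Big\{|G(0)|,\ |G(1)|,\ \min_{[0,1]}\max(|G|,|G'|)\Big\},$$
$$\mathcal A=\{w:|G(0)|\le1+|G'|_1\},\qquad\Psi(w)=\Big(4+\log_2\frac{|G''|_5}{|G''|_1}\Big)\mathbf 1_{\mathcal A}(w).$$
Given the increments of $w$, only finitely many values of $w(0)$ make $\chi$ vanish. So $\chi>0$ holds $\mathbb Q$-almost everywhere.

The functions $G'$ and $G''$ depend only on the increments of $w$, and their norms have all moments. Integrating $\mathbf 1_{\mathcal A}$ over $w(0)$ gives $2+2|G'|_1$. The Gaussian vector $(G^{(2)}(0),\dots,G^{(7)}(0))$ is nondegenerate, because the derivatives of $\varphi$ are linearly independent. Cauchy's estimates therefore give $\mathbb P(|G''|_1<u)\le Cu^6$. By the Cauchy–Schwarz inequality,
$$\Psi\in L^1(\mathbb Q),\qquad\mathbb Q\big(\mathcal A\cap\{|G''|_1<2\eta\}\big)\le C\eta^3 .$$
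Since $J=O(\sqrt K)$, we have $\Lambda\eta^3=O(K^{-1/20})$. By Lemma 2.7(a), w.h.p. no $w_i$ lies in $\mathcal A\cap\{|G''|_1<2\eta\}$.

On this event and (14), we claim that
$$|\nu(F_i)-\nu(G[w_i])|\le\Psi(w_i)\,\mathbf 1\{\chi(w_i)\le\eta'\}.\tag{15}$$
Write $F=F_i$ and $G=G[w_i]$. On $[0,1]$, both $|F-G|$ and $|F'-G'|$ are at most $\eta'$. There are three cases.

- If $\chi>\eta'$, every convex combination of $F$ and $G$ has only simple zeros in $[0,1]$, and none at the endpoints. The two counts then agree.
- If $w_i\notin\mathcal A$, both counts are zero.
- Otherwise $|G''|_1\ge2\eta$. By (14) and Cauchy's estimates, $|F''-G''|_5\le\eta$. Choose $|z_0|\le1$ with $|G''(z_0)|=|G''|_1$. Jensen's formula, on the discs of radii $2$ and $4$ about $z_0$, shows that $F''$ has at most $\log_2(4|G''|_5/|G''|_1)$ zeros in $[0,1]$. Rolle's theorem gives $\nu(F)\le\Psi(w_i)$, and the same bound holds for $\nu(G)$.

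This proves (15). By dominated convergence, $\mathbb Q(\Psi;\chi\le\eta')\to0$. Lemma 2.7(a) now yields
$$N(I)=\sum_i\nu(G[w_i])+o_{\mathbb P}(\Lambda).$$

*Step 2: replacing zeros by local time.* The variable $G'(s)$ is centred normal with variance $\int\varphi^2=1/(2\sqrt\pi)$. Integrating over $w(0)$ and using the area formula gives
$$\mathbb Q\,\nu(G[w])=\mathbb E\int_0^1|G'(s)|\,ds=\pi^{-3/4}.$$
Let $\ell_{\theta,\alpha}(w)$ be the local time at zero of $w(s)-\theta s$ on $[0,\alpha]$. The occupation formula gives $\mathbb Q\,\ell_{\theta,\alpha}=\alpha$. By Lemma 2.7(b), we may replace each $\nu(G[w_i])$ by $\pi^{-3/4}\ell_{0,1}(w_i)$.

By (LT) and Scheffé's lemma, $\ell_{\theta,\alpha}\to\ell_{0,1}$ in $L^1(\mathbb Q)$ as $(\theta,\alpha)\to(0,1)$. By scaling,
$$v_i^{-1/2}\ell^{Y-\tilde h}([t_i,t_{i+1}])=\ell_{\theta_i,\alpha_i}(w_i),$$
where $\alpha_i=(t_{i+1}-t_i)/v_i$ and $\theta_i$ is $\sqrt{v_i}$ times the slope of $\tilde h$ on $[t_i,t_{i+1}]$. By (11) and (12), $(\theta_i,\alpha_i)\to(0,1)$ uniformly in $i$. A last application of Lemma 2.7(a) proves (13). ∎

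### 2.6 Rare mutation

*Proof of Theorem 1.2(i).* The sequences $n(V_k-U_k)$ and $n(V_{n-k}-U_{n-k})$ converge jointly, in finite-dimensional distributions, to independent sequences $(S_k)$ and $(\hat S_k)$. Independence holds because the two halves of $Y$ are independent Bessel bridges given $Y(n/2)$, and the two ends of a uniform sample are asymptotically independent.

By (4) and (5),
$$S_{j_0+k}=\sqrt2\min_{[\Gamma_{k+1},\Gamma_{k+2}]}R\qquad(k\ge0),$$
where $\Gamma_1<\Gamma_2<\cdots$ is an independent Poisson process of rate one. For the short block, take the first $2j_0$ points of another independent Poisson process, of rate two. Label them uniformly at random as increasing sequences $u_k,u_k'$ with $u_k'<u_k$. Then $S_k=u_k'-u_k<0$ for $k<j_0$. The sequence $\hat S$ has the same description with $j_1$ in place of $j_0$.

Put $\Sigma(t)=e^{-t}\sum_kS_kt^k/k!$, and define $\hat\Sigma$ likewise. Both tend to infinity as $t\to\infty$, since $R$ is transient. We have $|B_k(t/n)|\le e^{|t|}|t|^k/k!$, and Lemma 2.4 with $K=1$ bounds the coefficients at either end by $M(k+1)$. Hence, in distribution and locally uniformly on $\mathbb C$,
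$$n^2g(t/n)\to|\psi'(0)|\big(\kappa\rho(0)-t\Sigma(t)\big),\qquad n^2g(1-t/n)\to-|\psi'(1)|\big(\kappa\rho(1)+t\hat\Sigma(t)\big).$$

The positive zeros of these limits are almost surely simple. A multiple zero of the first would force $S_0$ to be a critical value of
$$t\mapsto\kappa\rho(0)e^t/t-\sum_{k\ge1}S_kt^k/k!,$$
and there are only countably many such values. Given $(S_k)_{k\ge1}$, the law of $S_0$ has no atoms. For $j_0>0$ this holds because the short block has a density. For $j_0=0$ it holds because the minimum of a Bessel bridge between positive values has no atoms. The second limit is treated in the same way.

For $\kappa>0$, Hurwitz's theorem and Lemma 2.5 give
$$N\Rightarrow\#\{t>0:t\Sigma(t)=\kappa\rho(0)\}+\#\{t>0:t\hat\Sigma(t)=-\kappa\rho(1)\}.\tag{16}$$
To return from the standard form to the original game, exchange $\rho(0)$ and $\rho(1)$ if $\iota=1$. In SD and SH games, also give the short block length $i$ with probability $\mathsf C_i4^{-i}$, independently of $\iota$.

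For $\kappa=0$, each limit has an additional simple zero at $t=0$. Since $g(0)>0>g(1)$, the corresponding zero of $g$ near $0$ lies in $[0,1]$ exactly when $S_0>0$, that is, when $j_0=0$. The one near $1$ lies in $[0,1]$ exactly when $\hat S_0<0$, that is, when $j_1>0$.

By Descartes' rule, $\Sigma$ has one positive zero if $j_0>0$ and none otherwise, and similarly for $\hat\Sigma$. So the left end always contributes one equilibrium. The right end contributes two if $j_1>0$ and none otherwise. ∎

### 2.7 Intermediate mutation

In the next three proofs, Lemma 2.5 shows that $N=N(I)$ with probability tending to one as $d\to\infty$ and then $\varepsilon\to0$.

*Proof of Theorem 1.2(ii).* Take $K=(qn^2\rho(0)/\sqrt2)^{2/3}$ and $I=[\varepsilon K/n,K/(\varepsilon n)]$. Then $K\to\infty$, $K=o(n)$ and $\Lambda\asymp K^{1/4}$. Moreover,
$$K^{-1/2}h(Ks/n)\to1/s$$
in $C^1$ on compact subsets of $(0,\infty)$, while $q/x=O(K^{1/2}/n)$ and $\lambda_x=O(K^{3/4}/n)$. Thus (12) holds.

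By (11), $K^{-1/2}\tilde h(Ks)$ and its derivative converge uniformly to $1/s$ and its derivative, and $v_i\sim\sqrt{t_i}$. By (6) and Scheffé's lemma, $K^{-1/2}Y(K\,\cdot)$ converges to $R$ in total variation on compact subintervals of $(0,\infty)$. Then (13) and (LT) give
$$K^{-1/4}N(I)\Rightarrow\pi^{-3/4}\int_\varepsilon^{1/\varepsilon}s^{-1/4}\,\ell^{R(s)-1/s}(ds).$$

Now let $\varepsilon\to0$. The zero set of $R(s)-1/s$ is almost surely a nonempty compact subset of $(0,\infty)$, so the limit is finite. It is positive because Brownian local time increases immediately after the first zero, and this property transfers by local absolute continuity. ∎

*Proof of Theorem 1.2(iii).* Take $K=n$ and $I=[\varepsilon,\frac12]$. Then $\Lambda\asymp n^{1/4}$, $\lambda_x=O(n^{-1/4})$, and $h/\sqrt n\to\kappa c_0$ in $C^1$ on compact subsets of $(0,1)$. Thus (12) holds. By (11), $n^{-1/2}\tilde h(nx)$ converges to $\kappa c_0(x)$ uniformly, together with its derivative. Then (13) and (LT) give
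$$n^{-1/4}N(I)\Rightarrow\pi^{-3/4}\int_\varepsilon^{1/2}(x(1-x))^{-1/4}\,\ell^{\mathbf e-\kappa c_0}(dx).$$
Let $\varepsilon\to0$. The function $\mathbf e-\kappa c_0$ is negative near $0$ and positive at $1/2$, so the limit is finite and positive as before. ∎

In the remaining cases we take $K=n$ and $I=[\frac12-\delta,\frac12+\delta]$ with $\delta\to0$. When $q\to0$, put
$$\bar v=\frac{\sqrt n}2,\qquad\gamma=\frac{\sqrt2\,q\rho(1/2)}{D(1/2)},\qquad\bar\lambda=\gamma\sqrt{\bar v}\sim4\rho(\tfrac12)\,qd^{1/4}.$$
Since $h'(x)=-\gamma n(1+O(|x-\frac12|))$, (11) gives
$$\tilde h'=-\gamma\big(1+O(\delta)+\tilde O(n^{-1/4})\big).\tag{17}$$

On $[t_0,t_J]$, the process $Y$ is within $o(1)$ in total variation of a Brownian motion started from $Y(t_0)$. Indeed, by (6) the likelihood ratio is
$$\frac{p_{n-t_J}(w(t_J))}{p_{n-t_0}(w(t_0))}\,\mathbf 1\{w>0\text{ on }[t_0,t_J]\}.$$
It tends to one in probability because $t_0\sim n/2$ and $t_J-t_0=o(n)$.

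*Proof of Theorem 1.2(iv).* Take $\delta=1/(\varepsilon q\sqrt n)$. Then $h=O(\sqrt n)$, both $\lambda_x$ and $n^{1/4}h'/n$ are $O(\bar\lambda)=o(1)$, and $\Lambda\asymp1/\bar\lambda\to\infty$. Since $v_i\sim\bar v$, Proposition 2.8 gives
$$\pi^{3/4}\bar\lambda\,N(I)=(1+o(1))\,\gamma\,\ell^{Y-\tilde h}([t_0,t_J])+o_{\mathbb P}(1).$$

We have $h(x_0)\sim4\sqrt2\rho(\frac12)\sqrt n/\varepsilon$. So $Y-\tilde h$ starts below zero with probability tending to one as $\varepsilon\to0$. On this event its first zero $\sigma$ precedes the zero of $\tilde h$, and therefore $t_J-\sigma\ge n\delta/2$.

Replace $Y$ by a Brownian motion as above. By the strong Markov property and (17), the process $u\mapsto\gamma(Y-\tilde h)(\sigma+u/\gamma^2)$ is, given $\sigma$, a Brownian motion from $0$ with deterministic drift uniformly close to $1$. It runs for a time at least $\gamma^2n\delta/2\to\infty$.

The drift exceeds $1/2$, so the probability of a zero after time $A$ tends to zero as $A\to\infty$, uniformly in $d$. On $[0,A]$ we apply (LT). It follows that $\gamma\,\ell^{Y-\tilde h}([t_0,t_J])$ converges to the total local time at zero of Brownian motion with unit drift. This local time is exponential by the Markov property, and its mean is $\int_0^\infty(2\pi u)^{-1/2}e^{-u/2}\,du=1$. ∎

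### 2.8 Frequent mutation

**Lemma 2.9.** *Almost surely, for every $\epsilon>0$ there is $M_\epsilon<\infty$ with $|X(t)-t|\le M_\epsilon+\epsilon|t|$ for all $t$. For each $\lambda<\infty$, the real zeros of $G_\lambda$ are almost surely simple and finite in number, and $\mathbb EZ_\lambda=\mathbb E|1+\zeta/\lambda|>1$.*

*Proof.* The first claim follows from the strong law. For negative times, use that the first-passage pieces are independent and identically distributed, with mean duration one and integrable range. Consequently $G_\lambda(u)/u\to1$ as $u\to\pm\infty$, and the entire function $G_\lambda$ has finitely many real zeros.

Let $\sigma_y$ be the first passage time of $X$ at level $y\ge0$. By the strong Markov property, $X(\sigma_y+\cdot)-y$ has the law of $X$. Therefore the number $Z(y)$ of real solutions of $G_\lambda=y$ is a stationary process in $y\ge0$. Likewise, the probability that $y$ is a critical value of $G_\lambda$ does not depend on $y$. This probability is zero, because there are only countably many critical values.

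By the area formula,
$$\frac1y\int_0^yZ(y')\,dy'=\frac1y\int|G_\lambda'(u)|\,\mathbf 1\{0\le G_\lambda(u)\le y\}\,du .$$
As $u\to+\infty$, $G_\lambda'(u)$ differs by $o(1)$ from $1+\lambda^{-1}\int\varphi(s-u)\,dw(s)$, where $w$ is a two-sided Brownian motion. This Gaussian process is stationary and ergodic, so the right side tends almost surely to $\mathbb E|1+\zeta/\lambda|$. By the ergodic theorem for nonnegative processes, the left side tends to a conditional expectation of $Z(0)=Z_\lambda$. This identifies the mean. It exceeds one because $\mathbb P(\zeta<-\lambda)>0$. ∎

*Proof of Theorem 1.2(v).* Take $\delta=n^{-1/4}\log n$. By Lemma 2.5, w.h.p. all equilibria lie within $\delta/4$ of $1/2$. Passing to subsequences, we distinguish two cases.

**For $q>n^{-1/5}$.** Here $\lambda=\infty$. By (8), (9) and Cauchy's estimates, on $I$ we have $\Delta=\tilde O(n^{-1/2})$, $\Delta'=\tilde O(n^{-1/4})$ and $\mu'=\tilde O(1)$. Differentiating (3) gives
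$$g'=-2q\mu+\tilde O(n^{-1/4})<0\qquad\text{on }I.$$
Hence $N=1$ w.h.p.

**For $q\le n^{-1/5}$.** By (17),
$$\int_{t_0}^{t_J}(\tilde h'+\gamma)^2\,dt=\tilde O(q^2n^{1/4})\to0 .$$
By the Cameron–Martin formula, $Y-\tilde h$ on $[t_0,t_J]$ is within $o(1)$ in total variation of a Brownian motion with constant drift $\gamma$ and the same starting value.

Since $\gamma n\delta\gg\sqrt n$, w.h.p. the starting value is negative and the first zero $\sigma$ lies in the middle half of $[t_0,t_J]$. We can therefore couple the game with $X$ so that, w.h.p.,
$$(Y-\tilde h)(\sigma+u)=\gamma^{-1}X(\gamma^2u)\qquad\text{whenever }\sigma+u\in[t_0,t_J].$$

Put $u_i=(t_i-\sigma)/\bar v$, and consider the windows with $|x_i-\frac12|\le3\delta/4$. There,
$$v_i=\bar v+\tilde O(1),\qquad\lambda_{x_i}=\bar\lambda(1+O(\delta)),\qquad h(x_i)=\tilde O(\bar\lambda\sqrt n).$$
Since $\bar\lambda$ is bounded below, (9) and (17) give, for $|s|\le\log n$,
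$$\bar\lambda^{-1}\big(w_i(s)+\lambda_{x_i}s\big)=\bar\lambda^{-2}X\big(\bar\lambda^2(u_i+s)\big)+\tilde O(n^{-1/4}).$$
Integrate against $\varphi(s-z)$. The range $|s|>\log n$ is negligible, by the linear growth of $W$ and $X$. Using $\int s\,\varphi(s-z)\,ds=z$ and (10), we obtain
$$\bar\lambda^{-1}F_i(z)=G_{\bar\lambda}(u_i+z)+\tilde O(n^{-1/8}).\tag{18}$$

By Lemma 2.9, $G_{\bar\lambda}\to G_\lambda$ locally uniformly on $\mathbb C$, including when $\lambda=\infty$. The same lemma gives $|G_{\bar\lambda}(u)-u|\le M+|u|/2$ for real $u$, with $M$ tight. By (18), equilibria can therefore occur only in windows with $|u_i|\le2M+4$.

Choose $i^*$ with $t_{i^*}\le\sigma<t_{i^*+1}$, and note that $u_{i+1}-u_i\to1$ uniformly. With probability tending to one as $d\to\infty$ and then $r\to\infty$, the number $N$ equals the number of zeros of $u\mapsto F_{i^*}(u-u_{i^*})$ in $(-r,r)$, and all real zeros of $G_\lambda$ lie in this interval.

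By (18), this function divided by $\bar\lambda$ differs from $G_\lambda$ by $o_{\mathbb P}(1)$ on every complex disc. The real zeros of $G_\lambda$ are simple, so $\mathbb P(N=Z_\lambda)\to1$ in the coupling. Together with Lemmas 2.1 and 2.9, this completes the proof of Theorem 1.2. ∎

## 3 Summary and outlook

We have found the large-group limit distribution of the number of equilibria in four random social dilemmas with positive, increasing payoffs, at every scale of the mutation probability. The exponents in Box 1 depend neither on the game nor on the payoff distribution within (2).

The ordering makes the payoff difference between defection and cooperation follow a Brownian excursion. Random group formation smooths this path, and mutation supplies a curve that the path crosses at each equilibrium. As $q$ grows, the crossings move away from the boundary and multiply, reaching order $d^{1/4}$ at $q\asymp d^{-1/2}$. Beyond that scale the curve steepens, and for $q\gg d^{-1/4}$ a single crossing remains.

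Our results concern convergence in distribution. We have not proved convergence of the mean or variance of the normalised $N$, which would require uniform integrability. Other open cases are payoff distributions whose support contains zero, SD and SH games conditioned to have their sign change far from both ends, and dilemmas with more than two strategies.
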